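# The Capacity Region of $K$-Pair Interference Channels with Noise Cannot Be Approximated Within Any Factor Below $K/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-alphabet interference channels with $K\ge3$ user pairs in which noise acts on the combined interference, a class introduced by Bandemer for $K=3$. The number $K$ is fixed and the alphabets are part of the input. We show that no algorithm, whatever its running time, can distinguish two situations: all users can simultaneously attain almost their single-user capacities, or serving two users at a time is almost optimal.

Hence the capacity region, as measured by weighted sum rates, cannot be approximated within any factor below $K/2$. Time division loses at most a factor $K$, so this order is optimal. For channels in which any two users can operate without loss, $K/2$ is the exact threshold.

## I. Introduction

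For two user pairs, the Han–Kobayashi scheme [1] attains the capacity region of injective deterministic interference channels [2], and it stays within an explicit gap when the interference is noisy [3]. Bandemer [4] extended the noisy model to three pairs and gave an achievable region for it. With three or more pairs, structured codes improve on random ones [5], and interference alignment can beat time division by a factor proportional to the number of users [6]. One would like a rate region that can be evaluated and that captures such gains, at least approximately. We show that there is none.

We use the model of [4] with $K$ pairs. Sender $k$ has a finite input alphabet and reaches receiver $l$ through a function $X_{kl}=g_{kl}(X_k)$. At receiver $l$,
$$S_l=h_l\big((X_{kl})_{k\ne l}\big),\qquad S_l'\sim p(s_l'\mid s_l),\qquad Y_l=f_l(X_{ll},S_l').$$
The functions $h_l$ and $f_l$ are injective in each argument. The noise is memoryless, with rational transition probabilities. The capacity region $\mathscr C$ is defined by vanishing average error probability. It is the closure of the set of tuples with
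$$R_l\le \tfrac1n I(X_l^n;Y_l^n),\qquad l=1,\dots,K,\tag{1}$$
for some $n$ and some independent $X_1^n,\dots,X_K^n$ [7].

Several capacities are now known to be uncomputable. Wydaeghe [8] shows this for scalar Gaussian interference channels with many users, and finds the optimal order of the additive error for Gaussian relay networks. Section 1 of that paper also reviews noncomputability and additive inapproximability for discrete two-user channels. Xiao [9] treats quantum capacity. These results leave open whether a computable region can contain a fixed fraction of $\mathscr C$ for every $K$. Our theorem limits that fraction to $2/K$.

The source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick [10], [11], which builds on $\mathsf{MIP}^*=\mathsf{RE}$ [12]. As in [9], channel uses represent the points of a finite group action, and colors certify that points differ. The good codes align interference by repetition, as in [13]. The converse uses non-malleable extractors [14], [15], a variant of pinning [16], and an elementary instance of the principle that coarse thresholds have local causes [17]. Its main step shows that, for suitable noise, repetition is the only form of alignment from which a receiver can benefit, at any blocklength.

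## II. Limits of approximation

Let $C_l=\max\{R_l:R\in\mathscr C\}$ be the single-user capacity. It is the largest point-to-point capacity obtained by fixing the other inputs, so it is computable. Call a channel *pairwise separable* if every $C_l$ is positive and, for all $l\ne k$, some tuple in $\mathscr C$ has $R_l=C_l$ and $R_k=C_k$.

**Theorem 1.** Fix $K\ge3$ and $0<\delta<1/4$. No algorithm decides, for a pairwise separable channel of the above class that satisfies one of the following conditions, which one it satisfies.

1. $(1-\delta)(C_1,\dots,C_K)\in\mathscr C$.
2. $\sum_l R_l/C_l\le 2+\delta$ for every $R\in\mathscr C$.

From a Turing machine we compute a channel that satisfies condition 1 if the machine halts and condition 2 otherwise.

### A. Channel construction

*Tests.* Let $\Gamma$ be a finitely generated free group, $\Sigma$ the set of its generators and their inverses, and $\mathbb B_r$ the set of elements of length at most $r$. A *test* consists of $\Gamma$, an integer $r_0\ge1$, and a family $\mathcal F$ of subsets of $\mathbb B_{r_0}$. A point $x$ of a $\Gamma$-set *passes* if $\{a\in\mathbb B_{r_0}:ax=x\}\in\mathcal F$.

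We use the following result of [10, Theorems 7.3 and 7.4] and [11, Theorem 2.31]; see also [9, Proposition 2].

**Fact.** From a Turing machine one can compute a test and a rational $\gamma>0$ with these properties. If the machine halts, there is a nonempty finite $\Gamma$-set all of whose points pass. Otherwise, at least a fraction $\gamma$ of the points fail in every nonempty finite $\Gamma$-set.

Fix a positive rational $\varepsilon\le\delta/(2K(24+2K))$, and put $\alpha=\varepsilon^3/4$ and $m=\lceil2/\alpha\rceil$. Choose $\ell$ so large that
$$3|\Sigma|\,r_0\,|\mathbb B_{r_0}|\sqrt\kappa<\gamma,\qquad\text{where }\ \kappa=1-(\varepsilon\alpha^2/4)^{1/(2\ell)}.\tag{2}$$
Let $J=\lceil4|\mathbb B_{2\ell}|^2/(\varepsilon\alpha^2)\rceil$ and $r=4\ell+Jr_0$.

*Letters.* A *chart* $\varphi$ of radius $\rho$ assigns to each element of $\mathbb B_\rho$ a label and one of $|\mathbb B_{r_0}|$ colors. It is *legal* if the following hold for every $v\in\mathbb B_{\rho-r_0}$.

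- The set $F_v$ of all $a\in\mathbb B_{r_0}$ such that $av$ and $v$ have the same color belongs to $\mathcal F$.
- For $a\in F_v$, we have $\varphi(uav)=\varphi(uv)$ whenever both sides are defined.

Restrictions and shifts $\varphi^v(u)=\varphi(uv)$ of legal charts are legal. The *center label* is the label of the identity.

A *letter* consists of one legal chart $\varphi_t$ of radius $r+\ell$ for each $t=(v_1,\dots,v_m)\in(\Sigma^\ell)^m$. It has $D=m|\Sigma|^{\ell m}$ *slots*, one of each *kind* $(t,a)$ with $1\le a\le m$. The *view* in that slot is the restriction of $\varphi_t^{v_a}$ to $\mathbb B_r$.

We may assume that legal charts of radius $r+\ell$ exist. Otherwise Section II-B shows that the machine does not halt.

**Lemma 1.** Suppose the machine does not halt. Take any $n$ letters over any label set. Call a slot *crowded* if its view occurs in at least $\varepsilon D$ of the $nD$ slots. Then the crowded slots exhibit at most $\varepsilon nD$ distinct pairs (center label, kind).

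*Parameters.* Put
$$M=2D|\mathbb B_r|,\qquad A=\frac{(K+1)M}{\varepsilon},\qquad \eta=\Big\lceil\frac{13KA^2}{\varepsilon}\Big\rceil^{-1},\qquad s=\eta^9,\qquad T=\eta^{-6}.$$
In particular $sD\le1/4$. For a large multiple $q$ of $D$, put
$$c_l=q^{3l},\qquad w_l=\frac{16c_l}{Ds^2},\qquad\theta_l=q^{3l+1},\qquad\mu_l=2^{-\theta_l}.$$
Asymptotic notation refers to $q\to\infty$ with the earlier parameters fixed. All such estimates are effective, and uniform in the blocklength and the input distributions. Thus a sufficiently large $q$ can be computed.

*Inputs.* Sender $k$ transmits either an idle symbol or a letter whose labels consist of $D$ blocks of $c_k$ bits, indexed by the kinds. Write $V_k(i)$ for its view in slot $i$. Its *payload* $U_k(i)\in\mathbb F_2^{c_k}$ is the block of the center label of $V_k(i)$ indexed by the kind of $i$. An idle sender has view $\bot$ and payload $0$. A view can be described by $Mc_k$ bits.

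**Lemma 2.** For $l\le K-2$ and large $q$, one can compute a function $\beta_l$ from tuples of views of senders $l+1,\dots,K$ to $\mathbb F_2^{w_l}$ with the following property.

Split its arguments in any way into two nonempty groups $x$ and $y$. Let $(X,X',\Xi,E_1)$ be independent of $(Y,Y',E_2)$, where $\Xi$ is an arbitrary random variable and $E_1,E_2$ are events with
$$\mathrm P(E_1,X=x)\le2\mu_l,\qquad \mathrm P(E_2,Y=y)\le2\mu_l\qquad\text{for all }x,y.$$
Then, for any sets $L(\xi,z)\subseteq\mathbb F_2^{w_l}$ of size at most $2^{w_l}/q$,
$$\mathrm P\big(E_1\cap E_2,\ X\ne X',\ \beta_l(X,Y)\in L(\Xi,\beta_l(X',Y'))\big)\le3/q.$$

Both lemmas are proved in the appendix.

*Outputs.* Let $Z_l(i)=\beta_l(V_{l+1}(i),\dots,V_K(i))$ if at least two of these senders are not idle, and $Z_l(i)=0$ otherwise. Independently in each slot, the noise draws three independent objects:

- a set $I\subseteq\{1,\dots,w_l\}$ containing each position independently with probability $s$;
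- a uniform binary $w_l\times c_l$ matrix $G$;
- a uniform vector $Q\in\mathbb F_2^{c_l}$.

The noisy interference and the output in that slot are
$$S_l'=\big(I,G,(Z_l)_I,Q\big),\qquad Y_l=\big(I,G,(Z_l+GU_l)_I,\,Q+U_l\big).$$
Here $X_{ll}$ is the tuple of payloads and $h_l$ lists its arguments. The receiver function is injective in each argument. The component $Q+U_l$ serves only that purpose. It carries no information, and we omit it from now on.

The rows of $G$ in $I$ have rank $c_l$ with probability $1-o(1)$, because $sw_l\ge64c_l$. Hence
$$(1-o(1))Dc_l\le C_l\le Dc_l.\tag{3}$$
A fixed value of $Z_l$ does not affect the point-to-point capacity, and $Z_l=0$ when all but two senders are idle. The channel is therefore pairwise separable.

### B. Coding scheme

Suppose the machine halts. Let $\Omega$ be a finite $\Gamma$-set all of whose points pass, and take $n=|\Omega|$.

*Codebook generation.* Color $\Omega$ greedily so that $x$ and $ax$ have different colors whenever $a\in\mathbb B_{r_0}$ and $ax\ne x$. The message of sender $k$ assigns an independent uniform label to each point of $\Omega$.

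*Encoding.* Index the channel uses by $x\in\Omega$. In use $x$, each chart of sender $k$ gives $u$ the color and label of $ux$. These charts are legal because all points pass.

For each point $y$ and each kind $(t,a)$, exactly one use $x$ has $v_ax=y$. Thus the slots split into $n$ groups of size $D$. Within the group of $y$, each sender's view is constant, and hence so is $Z_l$. The payloads in that group are the $D$ different blocks of the label of $y$.

*Decoding.* Receiver $l$ treats each group separately. Whenever a position is sampled in exactly two slots of the group, it adds the two received bits. The interference cancels and leaves a linear equation in two payloads. The receiver solves these equations.

*Analysis of error probability.* A given position is sampled in exactly a given pair of slots with probability $s^2(1-s)^{D-2}\ge3s^2/4$. With probability $1-o(1)$, every pair therefore supplies at least $s^2w_l/2=8c_l/D$ equations.

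A candidate that is wrong in $j$ slots is tested by at least $j(D-1)/2\ge jD/4$ pairs, hence by at least $2jc_l$ equations. These use distinct rows of the random matrices, so each holds independently with probability $1/2$. The error probability in a group is at most
$$o(1)+\sum_{j\ge1}(D2^{c_l})^j2^{-2jc_l}=o(1).$$
Fano's inequality, applied to each group, gives $I(X_l^n;Y_l^n)\ge(1-o(1))nDc_l$. Condition 1 follows from (1) and (3).

The appendix proves condition 2 when the machine does not halt, which completes the proof of Theorem 1.

### C. Discussion

*1) Approximation ratio.* For nonnegative rational weights $\lambda$, let $C(\lambda)=\max_{R\in\mathscr C}\sum_l\lambda_lR_l$. An algorithm has ratio $\varrho$ if, given a channel and weights, it always returns a number between $C(\lambda)/\varrho$ and $C(\lambda)$.

**Corollary 1.** For fixed $K\ge3$, no algorithm has ratio below $K/2$, even on the pairwise separable channels of the class. Every ratio above $K/2$ is attainable on those channels, and every ratio above $K$ is attainable on all channels.

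*Proof.* Take $\lambda_l$ close to $1/C_l$. The two cases of Theorem 1 then differ by a factor close to $K(1-\delta)/(2+\delta)$, which tends to $K/2$ as $\delta\to0$.

Conversely, $C(\lambda)\le\sum_l\lambda_lC_l$. The largest term of this sum is always achievable. On a pairwise separable channel, so is the sum of the two largest. ∎

*2) Inner and outer bounds.* Call a bound on $\mathscr C$ *computable* if an algorithm evaluates its largest weighted sum rates to any precision, for every channel of the class.

**Corollary 2.** Fix $K\ge3$ and $0<\delta<1/4$.

- For every computable inner bound there is a channel satisfying condition 1 on which every tuple of the bound has $\sum_lR_l/C_l\le2+2\delta$.
- For every computable outer bound there is a channel satisfying condition 2 on which some tuple of the bound has $\sum_lR_l/C_l\ge K(1-2\delta)$.

*Proof.* Otherwise, evaluating the bound would distinguish the two conditions. ∎

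*3) Three pairs.* For $K=3$, our channels belong to the model of [4], and only the first receiver sees interference. Thus no computable region guarantees more than two thirds of the capacity region in that model, even for many-to-one channels.

*4) Scope.* The single-user capacities in our construction differ greatly, so we make no claim about the unweighted sum capacity. The proof uses the noise and does not cover the deterministic subclass. Without pairwise separability, the threshold lies between $K/2$ and $K$, and we do not determine it.

## Appendix: Converse analysis

### A. Proof of Lemma 1

Suppose the crowded slots exhibit more than $\varepsilon nD$ pairs. We construct a finite $\Gamma$-set in which less than a fraction $\gamma$ of the points fail.

*Selecting views.* There are at most $n/\varepsilon$ distinct views in crowded slots. At most $\varepsilon n/2$ labels are the center label of more than $2/\varepsilon^2$ of them. These labels account for at most $\varepsilon nD/2$ pairs.

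For each other center label, select the crowded view with that label that occurs in the most kinds. The selected views form a set $\Omega_0$ with distinct center labels and $|\Omega_0|\le n/\varepsilon$. For each $y\in\Omega_0$ and each kind in which it occurs, mark one such slot. At least $\alpha nD$ slots are marked.

The $nD/m$ charts contain on average at least $\alpha m\ge2$ marked slots. By convexity, at least $(nD/m)\alpha^2m^2/2$ ordered pairs of distinct marked slots share a chart. Such a pair, with views $y,y'$ and kinds $(t,a),(t,b)$, is determined by $(y,t,a,b)$. Moreover, $y'$ agrees with $y^v$ on $\mathbb B_{r-2\ell}$, where $v=v_bv_a^{-1}$. For uniform $(t,a,b)$ with $a\ne b$, this word is uniform in $\Sigma^{2\ell}$. Therefore
$$\sum_{y\in\Omega_0}\mathrm P_{v\in\Sigma^{2\ell}}\big(y^v\text{ agrees on }\mathbb B_{r-2\ell}\text{ with a member of }\Omega_0\big)\ge\alpha^2n/2.\tag{4}$$

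*Building a partial action.* For $\rho\le r-2\ell$, let $\mathcal G_\rho$ be the set of restrictions of $y^v$ to $\mathbb B_\rho$, with $y\in\Omega_0$ and $v\in\mathbb B_{2\ell}$. Its size is nondecreasing in $\rho$ and at most $|\mathbb B_{2\ell}|n/\varepsilon$. Hence some $\rho=2\ell+jr_0$ with $0\le j<J$ satisfies
$$|\mathcal G_{\rho+r_0}|-|\mathcal G_\rho|\le\frac{\alpha^2n}{4|\mathbb B_{2\ell}|}.$$
This also bounds the number of members of $\mathcal G_\rho$ with more than one extension in $\mathcal G_{\rho+r_0}$. Let $\mathcal G$ consist of the other members, and write $\hat\psi$ for the extension of $\psi\in\mathcal G$.

The element $v$ and the restriction of $y^v$ determine the center label of $y$, and hence $y$. Thus all but $\alpha^2n/4$ of the views $y$ have all their restricted shifts in $\mathcal G$.

For $\sigma\in\Sigma$, put $\sigma\psi=\psi'$ if $\psi,\psi'\in\mathcal G$ are the restrictions of $y^v,y^{\sigma v}$ for some $y\in\Omega_0$ and $v,\sigma v\in\mathbb B_{2\ell}$. Then $\hat\psi'(u)=\hat\psi(u\sigma)$ for $|u|<\rho+r_0$. So $\sigma$ is a well-defined partial map, and its inverse is the partial map $\sigma^{-1}$.

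If the reduced word $a\in\mathbb B_{r_0}$ can be followed from $\psi$, its endpoint is the chart $u\mapsto\hat\psi(ua)$. By legality, this equals $\psi$ exactly when $a$ and the identity have the same color in $\hat\psi$. Hence $\psi$ passes whenever all these words can be followed.

*Finding an almost invariant set.* This step is the usual argument behind Kesten's criterion [18]. Let $P$ be the average of the partial permutation matrices of the $\sigma\in\Sigma$. It is symmetric and nonnegative. Let $e$ be the indicator of those restrictions of members of $\Omega_0$ that lie in $\mathcal G$. By (4),
$$\langle e,P^{2\ell}e\rangle\ge\alpha^2n/4\ge(\varepsilon\alpha^2/4)\|e\|^2.$$
Thus some nonnegative unit vector $f$ has $\langle f,Pf\rangle\ge1-\kappa$.

Put $f_\sigma(\psi)=f(\sigma\psi)$, or $0$ if $\sigma\psi$ is undefined. The average over $\sigma$ of $\|f-f_\sigma\|^2$ is at most $2\kappa$. By Cauchy–Schwarz, the average of $\|f^2-f_\sigma^2\|_1$ is at most $3\sqrt\kappa$. Integrating over level sets of $f^2$ gives a nonempty $\mathcal H\subseteq\mathcal G$ with at most $3|\Sigma|\sqrt\kappa\,|\mathcal H|$ pairs $(\sigma,\psi)$ for which $\psi\in\mathcal H$ and $\sigma\psi$ is undefined or outside $\mathcal H$.

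Complete the generators to permutations of $\mathcal H$. A point can fail only if a word in $\mathbb B_{r_0}$ leads from it through one of those pairs. By (2), less than a fraction $\gamma$ of the points fail, contradicting the Fact. ∎

### B. Proof of Lemma 2

Drop the index $l$. Let $b=KMc_K$, $\nu=q^3b$ and $H=1/(2\mu)$. Choose $\beta$ uniformly at random. Fix the following data:

- a splitting of the arguments;
- distinct $x_1,\dots,x_\nu$, and $x_1',\dots,x_\nu'$ outside $\{x_1,\dots,x_\nu\}$;
- sets $L_t(z)$ of size at most $2^w/q$, for $t\le\nu$ and $z\in\mathbb F_2^w$;
- at most $H$ pairs $(y,y')$ with distinct first components.

Count the triples $(t,y,y')$ with $\beta(x_t,y)\in L_t(\beta(x_t',y'))$. Given the rows $\beta(x_t',\cdot)$, these events are independent and have probability at most $1/q$. By Hoeffding's inequality, the count exceeds $2\nu H/q$ with probability at most $\exp(-2\nu H/q^2)$.

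The logarithm of the number of choices of data is at most
$$K+2b\nu+\nu4^w+3bH=o(\nu H/q^2).$$
So some $\beta$ keeps every count at most $2\nu H/q$, and exhaustive search finds it.

Now let $p(y,y')=\mathrm P(E_2,Y=y,Y'=y')$. Call $x$ *bad* if, for some $x'\ne x$ and some sets $L(z)$ of the allowed size,
$$p\{\beta(x,y)\in L(\beta(x',y'))\}>2/q.$$
Suppose $3\nu$ values are bad. The graph joining each to its $x'$ is $3$-colorable, so we can select $\nu$ of them with no $x'$ among the selected values.

Average the displayed probability over these $\nu$ values. The average is a nonnegative linear function of $p$. Subject to total mass at most $1$ and $y$-marginal at most $1/H$, it is maximized by putting mass $1/H$ on at most $H$ pairs with distinct $y$. It is therefore at most $2/q$, a contradiction.

Hence $\mathrm P(E_1,\ X\text{ bad})\le6\nu\mu\le1/q$. Conditioning on $(X,X',\Xi,E_1)$ proves the lemma. ∎

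### C. A lemma on random subsets

**Lemma 3.** Let $B$ be a random subset of a finite set with independent inclusions, and let $\mathcal P$ be an increasing family of subsets. Suppose the union of $2T$ independent copies of $B$ lies in $\mathcal P$ with probability at most $1/4$. Then
$$\mathrm P\big(B\in\mathcal P,\text{ and }B\setminus\{j\}\in\mathcal P\text{ for all }j\in B\big)\le T^{-2}.$$

*Proof.* Let $B^{(T)}$ be the union of $T$ copies. If $B^{(T)}$ lies in an increasing family with probability at most $1/2$, then $B$ does so with probability at most $1/T$.

Let $\mathcal Q$ be the increasing family of sets $E$ with $\mathrm P(E\cup B^{(T)}\in\mathcal P)>1/2$. It contains $\mathcal P$ but not the empty set, and $\mathrm P(B^{(T)}\in\mathcal Q)\le1/2$. Thus $\mathrm P(B\in\mathcal Q)\le1/T$.

Expose $B$ in a fixed order, and let $j$ be the element at which the exposed part first enters $\mathcal Q$, if there is one. The part before $j$ is outside $\mathcal Q$, and the part after $j$ is still independently sampled. Conditionally, $B\setminus\{j\}$ lies in $\mathcal P$ with probability at most $1/T$. ∎

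### D. The rate at one receiver

Suppose the machine does not halt. Fix $n$ and arbitrary independent inputs $X_1^n,\dots,X_K^n$, and let $N=nD$ be the number of slots. For a random set $\mathcal S$ of slots, write
$$H_k[\mathcal S]=H\big((U_k(i))_{i\in\mathcal S}\mid\mathcal S\big).$$

**Proposition 1.** For each $l\le K-2$, there are a random set $\mathcal O_l$ of slots and disjoint subsets $\mathcal O_{lk}\subseteq\mathcal O_l$, for $k>l$, such that
$$I(X_l^n;Y_l^n)\le H_l[\mathcal O_l]+(24\varepsilon+o(1))Nc_l,\tag{5}$$
$$H_k[\mathcal O_l\setminus\mathcal O_{lk}]\le(2\varepsilon+o(1))Nc_k\qquad(k>l).\tag{6}$$

*Proof.* We drop the index $l$ from $w,\theta,\mu,Z$. The *interferers* are the senders $k>l$.

**Step 1: Side information.** Consider finite protocols, with public randomness, in which the interferers write on a blackboard. Two moves are allowed.

- To *pin* a set of slots, determined by the transcript so far, all interferers write their views in those slots.
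- One interferer writes a *short message*, which is a function of its input and the transcript, of a length fixed in advance.

Given the transcript, which includes the public randomness, the inputs remain independent. For a transcript $W$, let
$$\Phi(W)=\sum_{k>l}\sum_i\sum_v\mathrm E\big(\mathrm P(V_k(i)=v\mid W)-\mu\big)^+\in[0,KN].$$
Choose a protocol that comes within $N/q$ of the supremum of
$$\Phi(W)-A\cdot\mathrm E(\text{number of pinned slots})-\frac{\text{total length of short messages}}{q\theta}.$$
Comparison with the empty protocol shows that it pins at most $(K+1)N/A$ slots on average. Its short messages have at most $(K+1)q\theta N$ bits in total.

Call $v$ *light* for $(k,i)$ if $v\ne\bot$ and $\mathrm P(V_k(i)=v\mid W)\le\mu$. Call interferer $k$ light in slot $i$ if its actual view is light. Let $\mathcal D$ be the set of slots with at least two light interferers. On $\mathcal D$, the value $Z(i)$ is given by $\beta_l$.

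Continue the protocol as follows. Each interferer announces where it is light. It then writes its view in every other slot, using $\theta$ bits per slot. Wherever it is the only light interferer, it writes $Z(i)$, which it can now compute. With padding, this takes at most $2K\theta N$ bits.

Let $\omega$ be the resulting transcript. It determines $\mathcal D$, and it determines $Z$ outside $\mathcal D$. The information $I(X_k^n;\omega)$ is at most the expected number of bits written by $k$. Since $q\theta=o(c_k)$,
$$I(X_k^n;\omega)\le(\varepsilon+o(1))Nc_k\qquad(k>l).\tag{7}$$

For fixed $\omega$ and a set $B$ of slots, define
$$g_i(B)=\sum_{k>l}\ \sum_{v\text{ light for }(k,i)}\mathrm E\Big[\big(\mathrm P(V_k(i)=v\mid\omega,V_k(B))-\mu\big)^+\Bigm|\omega\Big],$$
where $V_k(B)$ lists the views on $B$. By convexity, $g_i$ is increasing in $B$. Also $0\le g_i\le K$.

Pinning $B$ after $\omega$ is an allowed continuation. Compared with $W$, it raises $\Phi$ by at least $\mathrm E\sum_ig_i(B)$, because light values contributed zero to $\Phi(W)$ and the other terms cannot decrease in expectation. Near-optimality therefore gives
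$$\mathrm E\sum_ig_i(B)\le A\,\mathrm E|B|+o(N)\tag{8}$$
whenever $B$ is determined by $\omega$ and independent randomness.

**Step 2: Classes of repeated slots.** From now on, $B$ includes each slot of $\mathcal D$ independently with probability $s$. Call $i\in\mathcal D$ *irregular* if the union of $2T$ copies of $B$ has $g_i\ge\eta^2$ with probability greater than $1/4$. Otherwise call it *regular*. The set $\mathcal I$ of irregular slots depends only on $\omega$. By (8),
$$\mathrm E|\mathcal I|\le\frac{8ATsN}{\eta^2}+o(N)=8A\eta N+o(N).\tag{9}$$

For regular $i$, let $\mathcal N(i)=\{j\in\mathcal D:g_i(\{j\})\ge\eta^2\}$. The set $B$ misses $\mathcal N(i)$ with probability at least $3/4$, so $|\mathcal N(i)|\le1/s$.

Join a regular $i$ to $j\in\mathcal N(i)$ if $V_k(i)=V_k(j)$ for every interferer $k$. Let $F$ be the resulting random graph on $\mathcal D$. Then $H(F\mid\omega)\le N/s$. Call its connected components *classes*. The value of $Z$ is constant on each class.

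**Step 3: Different classes carry nearly independent values.** Let $\#(B)$ be the number of classes that meet $B$. We claim that
$$w\,\mathrm E\#(B)-H(Z(B)\mid\omega,F,B)\le\varepsilon s^2wN+o(wN).\tag{10}$$

Order $\mathcal D$ with the irregular slots first, and let $B_i$ be the part of $B$ before $i$. Call $i$ *first* if $B_i$ misses its class. Call it *predictable* if the actual value of $Z(i)$ has conditional probability at least $q2^{-w}$ given $(\omega,B_i,Z(B_i))$. At most $2^w/q$ values have this property.

The event $i\in B$ is independent of $B_i$ and the inputs, given $\omega$. Apply the chain rule to $H(Z(B)\mid\omega,B)$, and account for $F$ by its entropy. The left side of (10) is then at most
$$sw\,\mathrm E\sum_{i\in\mathcal D}\pi_i+sN\log q+N/s,\tag{11}$$
where $\pi_i=\mathrm P(i\text{ is first and predictable}\mid\omega,B_i)$.

Fix $\omega$, $B_i$, and two interferers $k,k'$ that are light in slot $i$. For a set $B'$, let $E_k(B')$ be the event that the actual $V_k(i)$ has probability greater than $2\mu$ given $(\omega,V_k(B'))$. Define $E_{k'}(B')$ likewise. These two events are independent. Since $p\le2(p-\mu)^+$ when $p>2\mu$,
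$$\mathrm P(E_k(B'))+\mathrm P(E_{k'}(B'))\le2g_i(B').\tag{12}$$
We derive two bounds on $\pi_i$.

*First bound.* Condition on $V_k(B_i)$. Apply Lemma 2 with interferer $k$ as the $y$-group and the remaining interferers as the $x$-group. Let $X,Y$ be their views in slot $i$, and let $\Xi$ be the entire inputs of the $x$-group. Take $E_1=E_{k'}(\emptyset)^c$ and $E_2=E_k(B_i)^c$.

The set of predictable values is now a function of $\Xi$, so any $X'\ne X$ and any $Y'$ will do. Thus "predictable, but not $E_k(B_i)$" has probability at most $3/q+\mathrm P(E_{k'}(\emptyset))$. The same holds with $k$ and $k'$ exchanged. By (12) and independence, both $E_k(B_i)$ and $E_{k'}(B_i)$ occur with probability at most $g_i(B_i)^2$. Hence
$$\pi_i\le g_i(B_i)^2+2g_i(\emptyset)+6/q.\tag{13}$$

*Second bound.* Suppose $i$ is regular and $g_i(B_i\setminus\{j\})<\eta^2$ for some $j\in B_i$. Condition on all interferers' views on $B_i\setminus\{j\}$. The set of predictable values is now a function of $Z(j)$.

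Apply Lemma 2 to the views in slots $i$ and $j$, once with $k$ as the $x$-group and once with $k$ as the $y$-group. As events, use the complements of $E_k(B_i\setminus\{j\})$ and $E_{k'}(B_i\setminus\{j\})$. By (12), the probability that $i$ is predictable and the two tuples of views differ is at most $2\eta^2+6/q$.

If the tuples agree and $i$ is first, then $j\notin\mathcal N(i)$. In that case,
$$\mathrm P(V_k(i)=V_k(j)\mid\omega)\le\mu+g_i(\{j\})\le\mu+\eta^2.$$
Altogether,
$$\pi_i\le3\eta^2+7/q.\tag{14}$$

*Summation.* For regular $i$, use (13) when $g_i(B_i)<\eta$. When $g_i(B_i)\ge\eta$, apply Lemma 3 to the family $\{g_i\ge\eta^2\}$. It shows that (14) is available outside an event of probability at most $T^{-2}$. Here $3\eta^2\le3\eta\,g_i(B_i)$. By (8), the regular slots contribute at most
$$4\eta\,\mathrm E\sum_ig_i(B)+NT^{-2}+o(N)\le(4A+1)\eta sN+o(N)$$
to $\mathrm E\sum_i\pi_i$.

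For irregular $i$, we have $B_i\subseteq B\cap\mathcal I$. By (13), (8) and (9), these slots contribute at most
$$K\,\mathrm E\sum_ig_i(B\cap\mathcal I)+o(N)\le KAs\,\mathrm E|\mathcal I|+o(N)\le8KA^2\eta sN+o(N).$$
The total is at most $13KA^2\eta sN+o(N)\le\varepsilon sN+o(N)$. Substitution in (11) proves (10).

**Step 4: From sampled slots to sampled bits.** Let $\Theta$ consist of $\omega$, $F$, and all sets $I$ and matrices $G$ at receiver $l$. For each class, collect the bits of its value of $Z$ that are sampled in at least one of its slots. Call the collection, over all classes, $\tilde Z$.

In a class of size $j$, each bit is collected independently with probability $s_j=1-(1-s)^j$. This is also the probability that $B$ meets the class. Hence the expected length of $\tilde Z$ is $w\,\mathrm E\#(B)$.

Fix $(\omega,F)$. Given any side information that does not involve the sampling of a class, the chain rule shows that the collected bits have expected conditional entropy at least $s_j$ times that of the whole value. This is Shearer's inequality [19]. Thus the expected joint entropy cannot increase if we replace bitwise sampling in one class by revealing its whole value with probability $s_j$. Doing so for each class in turn gives
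$$H(\tilde Z\mid\Theta)\ge H(Z(B)\mid\omega,F,B).$$
Since $s^2w=16c_l/D$ and $D\ge2$, inequality (10) yields
$$\mathrm E(\text{length of }\tilde Z)-H(\tilde Z\mid\Theta)\le(8\varepsilon+o(1))Nc_l.\tag{15}$$

**Step 5: Proof of (5).** Call a class *large* if it has at least $\varepsilon D$ slots. Let $\mathcal O_l$ consist of the slots outside $\mathcal D$ and the slots in large classes. Since $X_l^n$ is independent of $(\Theta,\tilde Z)$,
$$I(X_l^n;Y_l^n)\le I(X_l^n;Y_l^n\mid\Theta)=H(Y_l^n\mid\Theta)-H(\tilde Z\mid\Theta).$$

For each class and each position sampled in it, keep the first received bit. Replace every later received bit at that position by its sum with the first. This transformation is invertible. Given $\Theta$, the output then has three parts.

- The kept bits are as many as the bits of $\tilde Z$.
- The sums in large classes and the outputs outside $\mathcal D$ are functions of the payloads on $\mathcal O_l$.
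- The sums in the other classes number at most $N\cdot\varepsilon D\cdot s^2w=16\varepsilon Nc_l$ on average.

Together with (15), this gives (5).

**Step 6: Proof of (6).** Let $\mathcal O_{lk}$ be the set of slots in which $k$ is the only light interferer. These sets are disjoint. In every other slot outside $\mathcal D$, the view of $k$ is determined by $\omega$.

For the large classes, condition on $\omega$, $F$, and the colors and idle pattern of sender $k$. The last three have entropy $O(N)$ given $\omega$. Identify two label positions in the letters of $k$ whenever legality or an edge of $F$ forces their labels to be equal.

Using the resulting equivalence classes as labels gives legal letters, to which Lemma 1 applies. Idle uses may be filled with arbitrary legal letters. All non-idle slots in large classes are crowded in these letters. Their payloads are therefore determined by at most $\varepsilon N$ blocks of $c_k$ bits. It follows that
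$$H_k[\mathcal O_l\setminus\mathcal O_{lk}]\le I(X_k^n;\omega)+\varepsilon Nc_k+O(N),$$
and (7) gives (6). ∎

### E. Completion of the converse

For $l\ge K-1$, let $\mathcal O_l$ be the set of all slots. Then (5) holds trivially. Construct the sets for different receivers on a common probability space, and put
$$\mathcal S_k=\mathcal O_k\setminus\bigcup_{l<k,\ l\le K-2}(\mathcal O_l\setminus\mathcal O_{lk}).$$
A set of slots can be described with $N$ bits. Thus (5), (6) and subadditivity give
$$I(X_k^n;Y_k^n)\le c_k\,\mathrm E|\mathcal S_k|+\big((24+2K)\varepsilon+o(1)\big)Nc_k.$$

No slot belongs to $\mathcal S_l\cap\mathcal S_k\cap\mathcal S_{k'}$ with $l<k<k'$. Such a slot would lie in $\mathcal O_l$, and hence in both of the disjoint sets $\mathcal O_{lk}$ and $\mathcal O_{lk'}$. Therefore $\sum_k|\mathcal S_k|\le2N$, and
$$\sum_k\frac{I(X_k^n;Y_k^n)}{nDc_k}\le2+K(24+2K)\varepsilon+o(1)\le2+\frac\delta2+o(1).$$
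The estimate is uniform in $n$ and the inputs. By (1) and (3), condition 2 holds for large $q$. ∎
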